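# Continuous Venn Calibration Is Venn-Abers Calibration, with Applications in Multiclass and Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Venn calibration accepts any point calibrator that is calibrated in sample. We ask which of these calibrators are stable, and find that there is essentially one construction. For a broad class of strictly convex losses, an in-sample calibrated fit that is continuous in the outcomes, or monotone in them, must be isotonic regression for a preorder that does not depend on the outcomes. Consequently, every deterministic, symmetric and continuous predictor with exact marginal calibration is a Venn-Abers predictor. For squared error loss and $N$ real outcomes, a calibrator whose jumps are at most $\varepsilon$ lies within $2N\varepsilon$ of an isotonic regression, and the order $N\varepsilon$ is optimal. With vector outcomes, or with three or more classes, stability leaves only histogram binning with fixed bins. For the $(1-\alpha)$-quantile loss, the characterization holds when each model prediction is shared by more than $1/\alpha$ observations, and it can fail below that threshold.

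## 1. Introduction

A Venn predictor runs a calibrator once for each possible test outcome and reports the resulting set of predictions. Under exchangeability, the prediction obtained from the true outcome is perfectly calibrated, marginally over the calibration data (Vovk et al., 2003; Vovk and Petej, 2014). Van der Laan and Alaa (2025) extended this guarantee to general losses and to every symmetric calibrator that is calibrated in sample. Allen et al. (2025) developed a parallel theory for predictive distributions.

Validity thus leaves a large choice of calibrator, including regression trees and other outcome-adaptive partitions. To be useful, the calibrator needs further regularity. Van der Laan and Alaa appeal to stability to explain why Venn sets shrink, and they compute these sets by interpolating between imputed outcomes or by imputing only the extreme ones. Fixed binning and isotonic regression are continuous and monotone in the outcomes, which supports these steps. Does any other calibrator have these properties?

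**Contributions.** We show that none does. Continuity, monotonicity, and being an isotonic regression on a fixed preorder are equivalent properties of an in-sample calibrator (Theorem 3.1). We then prove a quantitative version that tolerates jumps and covers class labels (Theorem 3.3). It implies that there is no stable, outcome-adaptive analogue of Venn-Abers calibration for three or more classes. We also determine a statistical cost of continuity (Theorem 3.5), derive a consequence for Venn multicalibration (Corollary 3.6), and treat the quantile loss used in conformal prediction (Theorem 4.1).

Two earlier characterizations are closest to ours. Vovk and Petej (2014, Theorem 2) show that an invariantly perfectly calibrated binary predictor contains some Venn predictor, without restricting which one. Dykstra (1970) characterizes conditional expectation given a $\sigma$-lattice, that is, least-squares isotonic regression, through operator axioms. We assume no idempotence, homogeneity, contraction or optimality property. That isotonic regression *is* monotone in the outcomes is classical (see Petej and Vovk, 2026, Lemma 7). To our knowledge, the converse and its extensions are new.

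## 2. Preliminaries for stable calibration

### 2.1 Notation

Fix a model $f$, calibration contexts $x_1,\dots,x_n$ and a test context $x_N$, where $N=n+1$. Running a deterministic calibrator with outcomes $y\in\mathcal Y^N$ produces fitted values $F(y)=(F_1(y),\dots,F_N(y))$ in the convex hull of $\mathcal Y$. We identify the calibrator with the map $F$, which may depend on $f$ and the contexts in any way. The Venn prediction set is
$$\{F_N(y_1,\dots,y_n,t):t\in\mathcal Y\}.$$

Observations with the same value of $f(x_i)$ usually receive the same fit. To record this, we fix a partition of $[N]$ into *cells* on which $F(y)$ is constant for every $y$. Singleton cells are always allowed. Let $n_{\min}$ be the smallest cell size, and put $w=n_{\min}/N$.

For a vector $v$, we write $\{v>c\}=\{i:v_i>c\}$. Its *level sets* are the nonempty sets $\{i:v_i=c\}$.

### 2.2 In-sample calibration for general losses

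Let $\partial\ell(c,t)$ denote the derivative of the loss $\ell(c,t)$ in the prediction $c$. The map $F$ is *in-sample calibrated* if
$$\sum_{i\in B}\partial\ell(F_i(y),y_i)=0\quad\text{for every } y \text{ and every level set } B \text{ of } F(y).\tag{1}$$
We use two conditions on the loss.

**C1)** *Strict convexity:* $\mathcal Y$ is a nondegenerate interval, and $\partial\ell(c,t)$ is continuous on $\mathcal Y^2$ and strictly increasing in $c$.

**C2)** *Orientation:* $\partial\ell(c,t)$ is nonincreasing in $t$, and $\partial\ell(t,t)=0$.

Examples include the squared error, expectile and log-cosh losses, and $|c-t|^p$ for $p>1$.

### 2.3 Isotonic calibration on a preorder

A *preorder* $\preceq$ on $[N]$ is a reflexive and transitive relation. A vector $v$ is *isotonic* if $i\preceq j$ implies $v_i\le v_j$. An *upper set* is a set whose indicator is isotonic. Define
$$\mathrm{Iso}_\preceq(y)=\operatorname*{argmin}_{v\in\mathcal Y^N\text{ isotonic}}\ \sum_{i=1}^N\ell(v_i,y_i).$$
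Ordering the observations by $f(x_i)$ gives the usual Venn-Abers calibrator. An equivalence relation gives histogram binning. We use the name Venn-Abers for the Venn predictor built from any preorder.

## 3. Characterizing stable Venn calibration

### 3.1 Continuous calibrators for general losses

Condition (1) allows a different partition of the sample for every outcome vector. Our first theorem shows that continuity removes almost all of this freedom.

**Theorem 3.1 (Continuous calibrators are isotonic).** *Assume C1 and C2, and let $F$ be in-sample calibrated. The following are equivalent.*

*(a) For all $i\ne j$, $F_i$ is continuous in $y_j$ when the other outcomes are fixed.*

*(b) Every $F_i$ is nondecreasing in every $y_j$.*

*(c) There is a preorder $\preceq$ such that $F(y)=\mathrm{Iso}_\preceq(y)$ for all $y$.*

The preorder is unique, since its isotonic vectors are the fixed points of $F$. In particular, suppose that a continuous calibrator leaves unchanged exactly those outcome vectors that are nondecreasing functions of $f$. Then its Venn predictor is Algorithm 2 of van der Laan and Alaa (2025).

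The proof follows the set $\{F(y)>c\}$ as one outcome increases. Calibration and continuity allow this set to change only by absorbing a block whose fitted value crosses $c$. We deduce that the set always maximizes a linear score over a fixed family of sets, and that this family is closed under unions and intersections.

Combining the theorem with the completeness argument of Vovk and Petej (2014) gives a statement about predictors that need not be built from a calibrator. Write $z_i=(x_i,y_i)$.

**Corollary 3.2 (Uniqueness of Venn-Abers prediction).** *Assume C1 and C2. Let $\Gamma(z_1,\dots,z_n;z_N)\in\mathcal Y$ be symmetric in $z_1,\dots,z_n$ and continuous in each of $y_1,\dots,y_n$. Suppose that, for i.i.d. data from every finitely supported law, $\Gamma=\Gamma(Z_1,\dots,Z_n;Z_N)$ satisfies*
$$\mathbb E[\partial\ell(\Gamma,Y_N)\mid\Gamma]=0.$$
*Then $\Gamma(z_1,\dots,z_n;z_N)=\mathrm{Iso}_\preceq(y)_N$ for a preorder that depends only on the contexts.*

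These results concern deterministic procedures and regularity on every dataset. Regularity in the imputed outcome alone is not enough. For example, with $N=3$, always keep observation 3 separate, and pool observations 1 and 2 exactly when $y_3>0$. Each $F_i$ is then continuous and increasing in $y_i$, but $F$ is not an isotonic regression.

### 3.2 Approximate stability and multiclass calibration

We now take the squared error loss, so that (1) says each fitted value is the mean outcome on its level set. The outcome space is of one of two types.

- *Scalar:* an interval of length $L\in(0,\infty]$, or $\{0,1\}$ with $L=1$.
- *Vector:* $I^d$ with $d\ge2$ and $I$ an interval of length $L\in(0,\infty]$, or the one-hot vectors of $K\ge3$ classes with $L=1$.

The norm $\|\cdot\|_\infty$ is the maximum over observations and coordinates. Define the *jump size* $\varepsilon(F)$ as the infimum of the numbers $\epsilon$ with the following property. Whenever $y$ and $y'$ differ in one outcome, there are points $y=y^{(0)},\dots,y^{(r)}=y'$ of $\mathcal Y^N$, in order along the segment from $y$ to $y'$, such that
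$$\|F(y^{(s+1)})-F(y^{(s)})\|_\infty\le\epsilon\quad\text{for all } s.$$
On a convex outcome space, a continuous $F$ has jump size zero, however large its derivatives. For class labels, $\varepsilon(F)$ is the largest change caused by replacing one label. This is a form of uniform stability (Bousquet and Elisseeff, 2002).

**Theorem 3.3 (Stable calibrators are nearly isotonic).** *Let $F$ be in-sample calibrated for the squared error loss, with $\varepsilon(F)<w^2L/2$.*

*(i) For scalar outcomes, there is a preorder such that*
$$\sup_y\|F(y)-\mathrm{Iso}_\preceq(y)\|_\infty\le\frac{2\,\varepsilon(F)}{w}.$$

*(ii) For vector outcomes, the same bound holds with $\mathrm{Iso}_\preceq$ replaced by averaging over the bins of one fixed partition of $[N]$.*

For $\mathcal Y=\mathbb R$, the hypothesis only asks that $\varepsilon(F)$ be finite. For binary labels, isotonic regression on the cells is monotone and preserves the sum of the outcomes, so its jump size is at most $1/n_{\min}$. It therefore meets the hypothesis once $Nw^3>2$.

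Part (ii) bears on attempts to extend isotonic calibration to several classes, such as the adaptive binning scheme of Berta et al. (2024). If $w$ stays bounded below and $\varepsilon(F)\to0$, an exactly calibrated multiclass scheme is asymptotically equal to one whose bins ignore the labels.

**Proposition 3.4 (Sharpness).** *Let $\mathcal Y=\mathbb R$, and suppose there is an even number of cells, all of the same size. Some in-sample calibrated $F$ has $\varepsilon(F)\le4w$ and satisfies $\sup_y\|F(y)-\mathrm{Iso}_\preceq(y)\|_\infty\ge1$ for every preorder.*

Thus the factor $2/w$ in Theorem 3.3(i) is optimal to within a factor of eight.

### 3.3 The statistical cost of continuity

Order the observations by $f(x_i)$, and suppose that the calibration curve is a single step of unknown position and direction. Let $\mathcal S$ be the set of vectors in $\{0,1\}^N$ that change value at most once. For $\xi\sim\mathcal N(0,I_N)$, define
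$$R(F)=\max_{\mu\in\mathcal S}\frac1N\,\mathbb E\|F(\mu+\xi)-\mu\|_2^2.$$

**Theorem 3.5 (Cost of continuity).** *For the squared error loss on $\mathbb R$, every continuous in-sample calibrated $F$ has $R(F)\ge1/(42\sqrt N)$. Histogram binning attains $O(N^{-1/2})$. The least-squares tree with two leaves, which is in-sample calibrated, attains $O(\log N/N)$.*

So the restriction in Theorem 3.1 can cost a polynomial factor in accuracy, even with the best choice of preorder.

### 3.4 Combining calibration with Venn multicalibration

The Venn multicalibration procedure of van der Laan and Alaa (2025) enforces, for a function class $\mathcal G$,
$$\sum_{i=1}^Ng(x_i)\,\partial\ell(F_i(y),y_i)=0\quad\text{for all } g\in\mathcal G \text{ and all } y.\tag{2}$$
A continuous procedure can satisfy both (1) and (2) only by stratifying completely.

**Corollary 3.6 (No pooling across subpopulations).** *Assume C1 and C2, and let $F$ be continuous and satisfy (1) and (2). Then $F_i$ depends only on those $y_j$ for which $g(x_j)=g(x_i)$ for all $g\in\mathcal G$. If $\mathcal G$ separates the test context from every calibration context, the Venn set is all of $\mathcal Y$.*

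## 4. Applications to conformal prediction

Now let $y$ be the vector of conformity scores, each ranging over a nondegenerate interval $\mathcal Y$. Fix $0<\alpha\le1/2$ and take the quantile loss
$$\ell(c,t)=(1-\alpha)(t-c)_++\alpha(c-t)_+.$$
We call $F$ a *quantile calibrator* if its value on each level set $B$ is the $\lceil(1-\alpha)|B|\rceil$-th smallest score in $B$. Its conformal set contains the candidate outcomes whose score $t$ satisfies $t\le F_N(y_1,\dots,y_n,t)$.

This loss violates C1, and the answer now depends on the cell sizes.

**Theorem 4.1 (Continuous quantile calibrators).** *Let $F$ be a quantile calibrator that is continuous in each score.*

*(i) There is a fixed family $\mathcal L$ of subsets of $[N]$ such that, for every $y$, $F(y)$ minimizes the empirical quantile loss over*
$$\mathcal K=\{v\in\mathcal Y^N:\{v>c\}\in\mathcal L\text{ for all }c\}.$$

*(ii) If $n_{\min}>1/\alpha$, then $\mathcal K$ is the set of isotonic vectors of a preorder.*

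*Moreover, for each positive integer $k<1/\alpha$, some continuous quantile calibrator with $n_{\min}=k$ is not an isotonic quantile regression for any preorder.*

At 90% coverage, for example, eleven observations per cell force every continuous quantile calibrator to be of Venn-Abers type. Mondrian conformal prediction is the case of an equivalence relation.

Smoothing removes the exceptions. If $\Psi$ is a continuous, strictly increasing distribution function with $\Psi(0)=1-\alpha$, then $\partial\ell(c,t)=\Psi(c-t)-(1-\alpha)$ satisfies C1 and C2. Theorem 3.1 then applies for all cell sizes.

## Appendix A. Background on isotonic calibration

Assume C1 and C2. Then $\partial\ell(c,t)$ has the sign of $c-t$. For nonempty $B\subseteq[N]$, the equation $\sum_{i\in B}\partial\ell(c,y_i)=0$ has a unique root $m_B(y)$. This root is continuous in $y$ and lies between the smallest and largest outcomes in $B$. Condition (1) says that $F(y)=m_B(y)$ on each level set $B$.

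Normalize $\ell(t,t)=0$, so that $\ell$ is jointly continuous. Clipping a vector to $[\min y,\max y]$ preserves isotonicity and does not increase the loss. Hence $\mathrm{Iso}_\preceq(y)$ exists, and it is unique by strict convexity. It is continuous in $y$, because limit points of minimizers are minimizers. It is also in-sample calibrated: if its value on a level set $B$ differed from $m_B(y)$, a small move toward $m_B(y)$ would preserve isotonicity and reduce the loss.

We use the following fact (Birkhoff, 1937). A family $\mathcal L$ of subsets of $[N]$ that contains $\emptyset$ and $[N]$, and is closed under unions and intersections, is the family of upper sets of a preorder. Here $i\preceq j$ means that every member of $\mathcal L$ containing $i$ contains $j$.

## Appendix B. Proofs

Describing an isotonic fit through its upper level sets is standard (see Jordan et al., 2019), as is the use of supermodularity (Topkis, 1978). Our task is to obtain this structure for a map that is not assumed to optimize anything.

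### B.1 A lemma on selection rules

Let $\mathcal Y$ be any set, let $u:\mathcal Y\to\mathbb R$, and let $\lambda\ge0$. For $A\subseteq[N]$, put
$$\rho(A)=\lambda\,\frac{|A|(N-|A|)}N,\qquad V_y(A)=\sum_{i\in A}u(y_i)-\rho(A).$$
Then $0\le\rho\le\lambda N/4$ and $|\rho(A)-\rho(A')|\le\lambda|A\triangle A'|$.

Let $\Phi$ assign a union of cells to each $y\in\mathcal Y^N$. A *step* in coordinate $j$ is a pair $(y,y')$ that agrees outside $j$ and has $\delta:=u(y_j')-u(y_j)\ge0$. Write $A=\Phi(y)$ and $A'=\Phi(y')$. The step is *regular* if either $A=A'$ or
$$\delta>0,\quad A\subset A',\quad j\in A'\setminus A,\quad V_y(A)\ge V_y(A'),\quad V_{y'}(A')\ge V_{y'}(A).\tag{3}$$

Two consecutive regular steps in the same coordinate combine to a regular step. Indeed, $j$ can enter $\Phi$ only once, so at most one of the steps changes $\Phi$. For the two sets involved, $V_y(A')-V_y(A)$ is increasing in $u(y_j)$.

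Given $a,b\in\mathcal Y$, let $y^A$ be the vector equal to $b$ on $A$ and to $a$ elsewhere.

**Lemma B.1.** *Suppose that every step is regular, and that $a,b\in\mathcal Y$ satisfy $u(a)<-\lambda$ and $u(b)>\lambda$. Let $\mathcal L$ be the range of $\Phi$.*

*(i) $\Phi(y^A)=A$ for every $A\in\mathcal L$.*

*(ii) For every $y$, $\Phi(y)$ maximizes $V_y$ over $\mathcal L$.*

*(iii) Suppose there are $a=t_0,\dots,t_r=b$ in $\mathcal Y$ with $0\le u(t_{s+1})-u(t_s)\le J$, and that*
$$n_{\min}\min\{u(b),-u(a)\}>\lambda N/2+J.\tag{4}$$
*Then $\mathcal L$ is closed under unions and intersections.*

*Proof.* (i) Let $Q_A$ be the set of $y$ with $u(y_i)>\lambda$ on $A$ and $u(y_i)<-\lambda$ off $A$. Any $y$ can be moved into $Q_A$ by the following replacements, made one at a time:

- if $j\in A$ and $u(y_j)\le\lambda$, replace $y_j$ by $b$;
- if $j\notin A$ and $u(y_j)\ge-\lambda$, replace $y_j$ by $a$.

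If $\Phi(y)=A$, then by (3) none of these replacements changes $\Phi$. So $\Phi=A$ somewhere on $Q_A$.

At every point of $Q_A$, the set $A$ is the unique maximizer of $V$ over all subsets of $[N]$. Let $y,y'\in Q_A$ differ in one coordinate, with $\Phi(y)=A$. Regularity, in whichever direction applies, gives $V_{y'}(\Phi(y'))\ge V_{y'}(A)$, so $\Phi(y')=A$. Since $Q_A$ is a product set, $\Phi=A$ on all of $Q_A$, and in particular at $y^A$.

(ii) Let $h(y)=V_y(\Phi(y))$. Every step satisfies
$$\delta\,\mathbf 1\{j\in\Phi(y)\}\le h(y')-h(y)\le\delta\,\mathbf 1\{j\in\Phi(y')\}.\tag{5}$$
Given any $y$ and any $A\in\mathcal L$, move $y$ into $Q_A$ as above. By (5), no replacement increases $h(y)-V_y(A)$. This difference is zero on $Q_A$, so it was nonnegative at the start.

(iii) Let $A,A'\in\mathcal L$ and $D=A'\setminus A$. We show by induction on $|D|$ that $A\cup A'$ and $A\cap A'$ belong to $\mathcal L$. The case $D=\emptyset$ is immediate.

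Form a *lower walk* from $y^{A\cap A'}$ to $y^{A'}$ by moving the coordinates in $D$, one after another, through $t_0,\dots,t_r$. The same moves give an *upper walk* from $y^A$ to $y^{A\cup A'}$. Along the lower walk, $\Phi$ increases to $A'$, and each change adds an element of $D$.

*Case 1: $\Phi$ changes at least twice on the lower walk.* Let $E\in\mathcal L$ be its value after the first change. Then $E\subset A'$, and $E\setminus A$ is a nonempty proper subset of $D$. We apply the induction hypothesis three times:

- The pair $(A,E)$ gives $A\cup E\in\mathcal L$.
- The pair $(A\cup E,A')$ gives $A\cup A'\in\mathcal L$ and $E':=(A\cup E)\cap A'\in\mathcal L$.
- Since $E'\setminus A=E\setminus A$, the pair $(A,E')$ gives $A\cap E'=A\cap A'\in\mathcal L$.

*Case 2: $\Phi$ changes at most once on the lower walk.* Each point of the upper walk is obtained from the corresponding lower point by steps, so its selected set contains the lower one. By (5), at each step where the lower set is unchanged, $h$ gains at least as much on the upper walk as on the lower. At the one possible remaining step, the lower gain is at most $J$ and the upper gain is nonnegative. Therefore
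$$h(y^{A'})-h(y^{A\cap A'})\le h(y^{A\cup A'})-h(y^A)+J.$$
For a union of cells $S$, define
$$\Delta(S)=|S|\,u(b)-h(y^S)=|S\setminus\Phi(y^S)|\,u(b)-|\Phi(y^S)\setminus S|\,u(a)+\rho(\Phi(y^S))\ge0.$$
Using (i), the preceding inequality becomes
$$\Delta(A\cup A')+\Delta(A\cap A')\le\rho(A)+\rho(A')+J\le\lambda N/2+J.$$
If $\Phi(y^S)\ne S$, these two sets differ by at least one cell, so $\Delta(S)$ is at least the left side of (4). Hence $\Phi(y^S)=S$ for both $S=A\cup A'$ and $S=A\cap A'$. ∎

### B.2 Proofs for continuous calibration

The next lemma covers two settings. Under C1 and C2, let $u_c(t)=-\partial\ell(c,t)$, with $m_B$ as in Appendix A. For the quantile loss, let $u_c(t)=\mathbf 1\{t>c\}-\alpha$, and let $m_B$ be the order statistic of Section 4. Equivalently, it is the $(\lfloor\alpha|B|\rfloor+1)$-th largest score in $B$.

In both settings, $u_c$ is nondecreasing, negative below $c$ and positive above $c$. The function $m_B$ is continuous, and
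$$m_B(y)>c\iff\sum_{i\in B}u_c(y_i)>0.\tag{6}$$

**Lemma B.2.** *In either setting, let $F$ be continuous in each outcome and equal to $m_B(y)$ on each level set $B$ of $F(y)$. For $c$ in the interior of $\mathcal Y$, put $\Phi_c(y)=\{F(y)>c\}$. Then:*

*(i) Every step is regular for $\Phi_c$, with $u=u_c$ and $\lambda=0$.*

*(ii) The range $\mathcal L$ of $\Phi_c$ does not depend on $c$, and it contains $\emptyset$ and $[N]$.*

*(iii) $F(y)$ minimizes $\sum_i\ell(v_i,y_i)$ over $\mathcal K=\{v\in\mathcal Y^N:\{v>c\}\in\mathcal L\text{ for all }c\}$.*

*Proof.* (i) Fix $y$ and $j$, and let $y'$ differ from $y$ only in coordinate $j$. There are finitely many pairs $(i,B)$. By continuity, when $y_j'$ is close enough to $y_j$,
$$F_i(y')=m_B(y')\ \Longrightarrow\ F_i(y)=m_B(y)\qquad\text{for all } i \text{ and } B.$$
Let $B$ be the level set of $F(y')$ that contains $j$. On $B$, the fit equals $m_B$ at both $y$ and $y'$. Off $B$, the two fits agree, because the other level sets of $F(y')$ do not involve coordinate $j$.

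Thus $\Phi_c(y)$ and $\Phi_c(y')$ agree off $B$. By (6), each contains $B$ if the corresponding sum of $u_c$ over $B$ is positive, and is disjoint from $B$ otherwise. So this pair, ordered by the value of coordinate $j$, is a regular step.

By compactness, any coordinate segment can be subdivided into finitely many pieces, each with one endpoint close to the other in the above sense. Combining these steps shows that every increase of one outcome is regular. Any other step is the reversal of an increase with $\delta=0$, so it leaves $\Phi_c$ unchanged.

(ii) Given interior points $c$ and $c'$, choose $a$ below both and $b$ above both. If $A$ is in the range of $\Phi_c$, Lemma B.1(i) gives $\Phi_c(y^A)=A$. No level set of $F(y^A)$ then meets both $A$ and its complement, so $F(y^A)=y^A$. Hence $\Phi_{c'}(y^A)=A$. Constant outcome vectors give $\emptyset$ and $[N]$.

(iii) Clearly $F(y)\in\mathcal K$. For $v\in\mathcal K$, integrating the derivative of the loss gives
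$$\sum_i\{\ell(v_i,y_i)-\ell(F_i(y),y_i)\}=\int_{\mathcal Y}\Big\{\sum_{i\in\Phi_c(y)}u_c(y_i)-\sum_{i\in\{v>c\}}u_c(y_i)\Big\}\,dc.$$
The integrand is nonnegative by Lemma B.1(ii). ∎

**Proof of Theorem 3.1.** Summing (1) over the level sets gives
$$\sum_i\partial\ell(F_i(y),y_i)=0.\tag{7}$$
We first show that (a) and (b) each make the whole vector $F$ continuous in each $y_j$. The fits stay between $\min y$ and $\max y$, so limit points exist.

Under (a), any limit point of the fit as coordinate $j$ tends to $y_j$ agrees with $F(y)$ off $j$ and satisfies (7). By C1, it equals $F(y)$. Under (b), each one-sided limit lies coordinatewise above or below $F(y)$ and satisfies (7). By C1, it again equals $F(y)$. This use of monotonicity with a conserved sum is in the spirit of Crandall and Tartar (1980).

Lemma B.2 now applies. Since $u_c$ is continuous, $J$ in Lemma B.1(iii) can be made arbitrarily small, and (4) holds with $\lambda=0$. So $\mathcal L$ is the family of upper sets of a preorder, and $\mathcal K$ is its set of isotonic vectors. Lemma B.2(iii) gives (c).

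Conversely, (c) makes $F$ continuous by Appendix A, which gives (a). By Lemma B.2(i), every $\Phi_c$ is then nondecreasing in each outcome, which gives (b). ∎

**Proof of Corollary 3.2.** Fix the contexts and set $F_i(y)=\Gamma(z_{-i};z_i)$, where $z_{-i}$ omits observation $i$. For fixed $c$, the statistic
$$T(z_1,\dots,z_N)=\sum_i\mathbf 1\{\Gamma(z_{-i};z_i)=c\}\,\partial\ell(c,y_i)$$
is symmetric and has mean zero under every finitely supported i.i.d. law. On a fixed finite support, this mean is a homogeneous polynomial in the point masses. Its coefficients are positive multiples of the values of $T$, so $T=0$. Thus $F$ satisfies (1). It satisfies Theorem 3.1(a) by assumption, and the result follows. ∎

**Proof of Corollary 3.6.** Write $F=\mathrm{Iso}_\preceq$, and let $i\preceq j$ with $i\ne j$. Fix an interior point $c$. Choose $y_i>c>y_j$ with $\partial\ell(c,y_j)=-\partial\ell(c,y_i)=\kappa>0$, and set all other outcomes to $c$.

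At the constant vector $c$, the derivative of the empirical loss toward any isotonic $v$ is $\kappa(v_j-v_i)\ge0$. So $F(y)$ is this constant vector, and (2) gives $g(x_i)=g(x_j)$ for all $g\in\mathcal G$. The isotonic problem therefore separates over the classes on which all $g\in\mathcal G$ agree. If $N$ is alone in its class, then $F_N(y)=y_N$. ∎

### B.3 Proofs for approximate stability

**Proof of Theorem 3.3.** With one cell, $F$ is the overall mean and there is nothing to prove. So assume $w\le1/2$, and choose $\lambda$ with
$$\varepsilon(F)/w<\lambda<wL/2.$$
Let $e$ be the identity in the scalar case. In the vector case, let $e$ be a coordinate functional or its negative. Put $G_i(y)=e(F_i(y))$.

*Step 1: thresholding at a gap.* For $c\in\mathbb R$, let $u(t)=e(t)-c$, and define
$$W_y(A)=\sum_{i\in A}(G_i(y)-c)-\rho(A)$$
on unions of cells. The penalty $\rho$ is the cut function behind convex clustering (Hocking et al., 2011). Here it forces the threshold into a gap between fitted values. By calibration, $W_y(A)=V_y(A)$ whenever $A$ is a union of level sets of $F(y)$.

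Let $A$ maximize $W_y$. For a cell $C\subseteq A$, compare $A$ with $A\setminus C$. For a cell $C'$ disjoint from $A$, compare $A$ with $A\cup C'$. This gives
$$G_C(y)-c\ge\lambda\,\frac{N-2|A|+|C|}N,\qquad G_{C'}(y)-c\le\lambda\,\frac{N-2|A|-|C'|}N.$$
Consequently, for $i\in A$ and $k\notin A$,
$$G_i(y)\ge c-\lambda,\qquad G_k(y)\le c+\lambda,\qquad G_i(y)-G_k(y)\ge2\lambda w.\tag{8}$$
The maximizers are thus upper level sets of $G(y)$, and they form a chain. Let $\Phi(y)$ be the smallest one.

*Step 2: regularity.* Consider a step $(y,y')$ with $\|F(y)-F(y')\|_\infty<\lambda w$, and put $A=\Phi(y)$ and $A'=\Phi(y')$. By (8), both sets are upper level sets of both $G(y)$ and $G(y')$. They are therefore nested, and $W=V$ on both sets at both points. Hence
$$V_y(A)-V_y(A')\ge0,\qquad V_{y'}(A')-V_{y'}(A)\ge0.$$
These two quantities sum to $\delta(\mathbf 1\{j\in A'\}-\mathbf 1\{j\in A\})$. If the sum is zero, both sets maximize both $W_y$ and $W_{y'}$, so $A=A'$ by minimality. Otherwise (3) holds.

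Since $\varepsilon(F)<\lambda w$ and $u$ is affine, every step subdivides into steps of this kind. So every step is regular.

*Step 3: the range of $\Phi$.* Call $c$ *admissible* if some $a,b\in\mathcal Y$ satisfy $e(a)<c-\lambda$ and $e(b)>c+\lambda$. For any such pair, the range of $\Phi$ equals
$$\mathcal L(a,b):=\{A:F(y^A)=y^A\}.$$
Indeed, if $A$ is in the range, Lemma B.1(i) and (8) show that $A$ is a union of level sets of $F(y^A)$, so $F(y^A)=y^A$. Conversely, if $F(y^A)=y^A$, then $A$ is a union of cells and uniquely maximizes $W_{y^A}$.

Any two admissible values of $c$ share a pair $(a,b)$. The range is therefore the same family $\mathcal L_e$ for all admissible $c$. It contains $\emptyset$ and $[N]$, and
$$\mathcal L_e=\mathcal L(a,b)\quad\text{whenever } e(b)-e(a)>2\lambda.\tag{9}$$

Now choose $a,b$ with $e(b)-e(a)>2\lambda/w$, and let $c$ be the midpoint of $e(a)$ and $e(b)$. The left side of (4) exceeds $\lambda N$, so it suffices to have $J\le\lambda N/2$. For convex $\mathcal Y$, we can make $J$ arbitrarily small. For class labels, take $J=1$. Changing one label changes a coordinate of $\sum_iF_i$ by one, so
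$$1\le N\varepsilon(F)<N\lambda w\le\lambda N/2.$$
By Lemma B.1(iii), $\mathcal L_e$ is the family of upper sets of a preorder.

*Step 4: comparison with isotonic regression.* Fix $y$, and let $H$ be the least-squares isotonic regression of $(e(y_i))_i$ for this preorder. For every $c'$, the set $U=\{H>c'\}$ maximizes $\sum_{i\in A}(e(y_i)-c')$ over $A\in\mathcal L_e$. This follows from Lemmas B.2(i) and B.1(ii), applied to isotonic regression on $\mathbb R^N$.

Let $c$ be admissible, let $c'>c+\lambda$, and put $D=U\setminus\Phi(y)$. Compare $U$ with $U\cap\Phi(y)$, and compare $\Phi(y)$ with $U\cup\Phi(y)$ using Lemma B.1(ii). We obtain
$$\sum_{i\in D}(e(y_i)-c')\ge0,\qquad\sum_{i\in D}(e(y_i)-c)\le\lambda|D|.$$
These inequalities force $D=\emptyset$. By (8), $H_i>c+\lambda$ therefore implies $G_i(y)\ge c-\lambda$.

Likewise, for $c'<c-\lambda$ and $D=\Phi(y)\setminus U$, we obtain
$$\sum_{i\in D}(e(y_i)-c')\le0,\qquad\sum_{i\in D}(e(y_i)-c)\ge-\lambda|D|.$$
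Again $D=\emptyset$, so $H_i<c-\lambda$ implies $G_i(y)\le c+\lambda$.

Both $H_i$ and $G_i(y)$ lie in the convex hull of $e(\mathcal Y)$. If they differed by more than $2\lambda$, their midpoint would be admissible and would contradict one of the two implications. Thus $\|G(y)-H\|_\infty\le2\lambda$. By (9), the preorder does not change as $\lambda$ decreases to $\varepsilon(F)/w$. This proves (i).

*Step 5: vector outcomes.* Let $e_r$ denote the $r$-th coordinate functional. By (9), $\mathcal L_e=\mathcal L_{e'}$ whenever some pair $(a,b)$ has both $e(b)-e(a)>2\lambda$ and $e'(b)-e'(a)>2\lambda$.

For $\mathcal Y=I^d$, this applies to any two signed functionals on different coordinates. For one-hot labels, taking $a$ in class $r$ and $b$ in class $s$ gives $\mathcal L_{e_s}=\mathcal L_{-e_r}$ for $r\ne s$. With $d\ge2$, or with $K\ge3$, these equalities connect all signed coordinate functionals. The third class plays the same role as the third alternative in Arrow's (1951) theorem.

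So all the $\mathcal L_e$ equal one family $\mathcal L$. Exchanging $a$ and $b$ in (9) shows that $\mathcal L_{-e}$ consists of the complements of the members of $\mathcal L_e$. Hence $\mathcal L$ is also closed under complements, and it consists of the unions of the bins of a partition. Isotonic regression for this family is averaging over the bins. Applying Step 4 to each coordinate proves (ii). ∎

**Proof of Proposition 3.4.** Index the $p=1/w$ cells by the integers modulo $p$, and let $\theta\in\mathbb R^p$ be the vector of cell means of $y$. Define
$$(\Pi_s\theta)_k=\tfrac12(\theta_k+\theta_{s-k}),\qquad\theta^*_k=\cos(2\pi k/p).$$
Then $\Pi_0\theta^*=\theta^*$, $\Pi_{p/2}\theta^*=0$, and $\|\Pi_{s+1}\theta^*-\Pi_s\theta^*\|_\infty\le\pi/p$.

For a small $\eta>0$, define the fit on the cells by
$$F=\begin{cases}\Pi_{p/2-r}\,\theta&\text{if } r\eta\le\|\theta-\theta^*\|_\infty<(r+1)\eta,\quad r=0,\dots,p/2,\\ \theta&\text{otherwise.}\end{cases}$$
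Each formula averages over a partition, so $F$ is in-sample calibrated. Along a segment, the formula changes finitely often, and only between adjacent cases. Each jump is at most $\pi/p+(p+2)\eta$. For small $\eta$, this gives $\varepsilon(F)\le4/p$.

Suppose that $\mathrm{Iso}_\preceq$ is at finite distance from $F$. It is positively homogeneous, so $\mathrm{Iso}_\preceq(y)=\lim_{T\to\infty}F(Ty)/T$, which is the vector of cell means. At $\theta=\theta^*$ we have $F=0$, so the distance is at least $\|\theta^*\|_\infty=1$. ∎

### B.4 Proof for the cost of continuity

**Proof of Theorem 3.5.** By Theorem 3.1, $F$ is the Euclidean projection onto the cone of isotonic vectors of a preorder. Let $r=NR(F)$. Taking $\mu=0$ gives $\mathbb E\|F(\xi)\|_2^2\le r$. Since $F$ preserves the mean, $r\ge1$.

For each $\mu\in\mathcal S$, some isotonic $v$ satisfies $\|v-\mu\|_2^2\le r$. The upper set $\{v>1/2\}$ then differs from the support of $\mu$ in at most $4r$ indices. An interval of indices is the intersection of a prefix and a suffix. It therefore differs from some upper set in at most $8r$ indices.

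Let $M=\lceil16r\rceil\le17r$. If $M>N$, then $r>N/17$ and the lower bound holds. Otherwise, take $q=\lfloor N/M\rfloor$ disjoint intervals $I_k$ of length $M$, with upper sets $U_k$ such that $|U_k\triangle I_k|\le8r$. Call an index *good* if it lies in $\bigcup_kI_k$ and in none of the sets $U_k\triangle I_k$. The number of good indices is at least $qM-8rq\ge qM/2\ge N/4$.

Let $U$ be the union of those $U_k$ for which $\sum_{i\in I_k}\xi_i>0$. This is an upper set. The indicator $\mathbf 1\{i\in U\}$ is nondecreasing in $\xi_i$, so $\mathbb E[\xi_i\mathbf 1\{i\in U\}]\ge0$ for every $i$. For a good $i\in I_k$, the indicator equals $\mathbf 1\{\sum_{j\in I_k}\xi_j>0\}$, and the expectation equals $(2\pi M)^{-1/2}$.

Since $F$ is the projection onto a cone containing $\mathbf 1_U$, we have $\langle\xi,\mathbf 1_U\rangle\le\langle F(\xi),\mathbf 1_U\rangle$. Hence
$$\frac{N}{4\sqrt{2\pi M}}\le\mathbb E\langle\xi,\mathbf 1_U\rangle\le\sqrt N\,\mathbb E\|F(\xi)\|_2\le\sqrt{Nr}.$$
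It follows that $r^2\ge N/(544\pi)$, so $r\ge\sqrt N/42$.

The upper bounds are standard. Consecutive bins of size about $\sqrt N$ give total variance $O(\sqrt N)$, and only one bin is biased. For the two-leaf fit $\hat\mu$, least squares gives $\|\hat\mu-\mu\|_2^2\le2\langle\xi,\hat\mu-\mu\rangle$. The vector $\hat\mu-\mu$ lies in one of at most $N$ fixed subspaces of dimension at most three. Its squared norm is thus at most four times the largest of $N$ chi-squared variables with at most three degrees of freedom. This maximum has mean $O(\log N)$. ∎

### B.5 Proof for conformal prediction

**Proof of Theorem 4.1.** Part (i) is Lemma B.2. For (ii), apply Lemma B.1(iii) with $\lambda=0$, $u(a)=-\alpha$, $u(b)=1-\alpha$ and $J=1$. Condition (4) reads $\alpha n_{\min}>1$.

For the last claim, let $\alpha k<1$. Choose an integer $r\ge k$ with $\lfloor\alpha(r+k)\rfloor=\lfloor\alpha r\rfloor$. This is possible because the fractional parts of $\alpha r$ have limit inferior zero. Take cells $C_0,C_1,C_2$ of sizes $k,r,r$, and define
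$$F_{C_1}=m_{C_1},\qquad F_{C_2}=m_{C_2},\qquad F_{C_0}=\max\{m_{C_0},\min(m_{C_1},m_{C_2})\}.$$
This map is continuous.

By (6), disjoint sets with a common value of $m$ have a union with that same value. To verify calibration, it therefore suffices to partition $[N]$ into sets $B$ on which $F=m_B$. If $F_{C_0}=m_{C_0}$, the cells form such a partition. Otherwise, say $m_{C_0}<m_{C_1}\le m_{C_2}$. Since $\alpha k<1$, $m_{C_0}$ is the largest score in $C_0$. The choice of $r$ then gives $m_{C_0\cup C_1}=m_{C_1}$, so the partition $\{C_0\cup C_1,C_2\}$ works.

Finally, take scores $a<b$. The map $F$ fixes $y^{C_1}$ and $y^{C_2}$, but not $y^{C_1\cup C_2}$. If $F$ were an isotonic quantile regression, then $C_1$ and $C_2$ would be upper sets, and so would their union. The vector $y^{C_1\cup C_2}$ would then be its own unique zero-loss fit, which is a contradiction. ∎
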